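# A SHORT PROOF OF THE BACKWARD-FORWARD THEOREM OF ABSTRACT DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backward-forward theorem of Verdú and Poor concerns finite-horizon objectives that are decomposable and strongly commutative in both directions of time, and whose aggregation operators commute with one another. It states that every marginal of such an objective is determined by the retained decision, a cost-to-arrive function and a cost-to-go function. We give a short proof under the same hypotheses. For a decomposable objective, strong commutativity turns out to be a stage-by-stage restatement of the property that the generating operators commute with the aggregation of every tail of later decisions. This observation replaces the nested inductions of the original argument, and it also provides a converse to the underlying commutativity theorem.

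**Key words.** dynamic programming operator models, backward-forward recursion, commutativity conditions, finite horizon

**AMS(MOS) subject classifications.** 90C39, 90C48

## 1. Introduction

Abstract dynamic programming asks which properties of a recursively defined objective make a stagewise computation correct. The models of Mitten [1], Denardo [2] and Bertsekas [3] answer this question for optimization problems and rely on monotonicity. Verdú and Poor [4] replaced the infimum by arbitrary functionals, which may change from stage to stage, and replaced monotonicity by commutativity conditions. Their central result is the backward-forward theorem [4, Thm. 4.1]. Under decomposability and commutativity in both directions, one backward pass and one forward pass determine all the marginals of the objective. In a layered network, for instance, they give the shortest route through every arc.

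The proof in [4] rests on a commutativity theorem [4, Thm. 2.3]. That theorem is proved by an induction over the stages whose step consists of two auxiliary assertions, the first requiring an induction of its own. The proof of the backward-forward theorem then uses both the commutativity theorem and this intermediate assertion.

Later treatments of related questions assume more algebraic structure. Shenoy and Shafer [5] postulate a commutative and associative combination operation. Aji and McEliece [6] and Azuma, Shimbo and Matsumoto [7] work over commutative semirings. Brede and Botta [8] and Rosas, Hyland and Polani [9] study backward recursions whose returns are accumulated by a binary operation. We know of no other proof at the generality of [4], where the return space is merely a set.

In this paper we shorten the argument by changing the statement that is carried through the induction. Once that statement is known at stage $j+1$, its two sides at stage $j$ are exactly the two sides of the commutativity hypothesis, so nothing is left to compute. The model and its hypotheses are those of [4]. So is the closing idea of examining a marginal once from each end. Moving an operator through a recursion by means of a one-step identity is also familiar as the fusion law of program calculation [10]. Our contribution is the choice of induction statement, the converse that it yields, and a precise account of the sense in which the two passes determine a marginal.

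In §2 we treat the backward model and, by symmetry, the forward one. In §3 we prove the backward-forward theorem and give an application, together with two examples showing the role of the hypotheses. No outside result is used in the proofs.

## 2. Finite-horizon operator model

**Glossary of notation.** Stages are numbered $k=1,\dots,N$, and all of the following sets are nonempty.

- $Q$: return space, with no structure assumed.
- $D_k$: set of decisions $d_k$ at stage $k$. We write $d_{k:j}=(d_k,\dots,d_j)$.
- $V_k:Q^{D_k}\to Q$: aggregation operator. It eliminates the variable $d_k$ from the expression to its right, all other variables being held fixed. On functions of states or actions it acts pointwise.
- $V_{j:l}=V_jV_{j+1}\cdots V_l$, with $V_l$ acting first. An empty string of operators is the identity.
- $S_k$, $A_k$: state and action spaces.
- $\mu_k(d_k):S_k\to A_k$: policy selected by $d_k$, for $k<N$.
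- $H^k:Q^{S_{k+1}}\to Q^{A_k}$: generating operator, for $k<N$.
- $h_k$: the map $L\mapsto (H^kL)\circ\mu_k(d_k)$. It depends on $d_k$ and on no other decision.
- $L^k\in Q^{S_k}$: objective from stage $k$ onward, parameterized by $d_{k:N}$.

Identities are asserted for all values of the decisions that have not been eliminated.

The model is that of [4, §§2, 4.1], with the stages renumbered and the policies indexed by decisions. Several displays were corrupted in the copy of [4] available to us, among them (7), BF1 and BF2. We have reconstructed them from the surrounding text and proofs, and we state every hypothesis in full.

**B1.** *Backward decomposability.* $L^k=h_kL^{k+1}$ for $1\le k<N$.

For each $j$, define truncated objectives $K^{k,j}$, $k\le j$, by aggregating the decisions after stage $j$ and then restarting the recursion:

$$K^{j,j}=V_{j+1:N}L^j,\qquad K^{k,j}=h_kK^{k+1,j}\quad(k<j).\tag{1}$$

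**SB.** *Strong backward commutativity.* For $2\le j\le N$,

$$V_jH^kK^{k+1,j}=H^kV_jK^{k+1,j},\qquad 1\le k<j.\tag{2}$$

These are (7) and (8) of [4]. We compare SB with the statement that the whole tail $V_{j:N}$ commutes with every earlier generating operator:

$$V_{j:N}H^kL^{k+1}=H^kV_{j:N}L^{k+1},\qquad 1\le k<\min(j,N).\tag{$C_j$}$$

Note that $(C_{N+1})$ is trivially true. Evaluate $(C_j)$ at the action $\mu_k(d_k)(s)$, $s\in S_k$, which does not involve the eliminated variables $d_{j:N}$. Under B1 the result is

$$V_{j:N}L^k=h_kV_{j:N}L^{k+1},\qquad 1\le k<\min(j,N).\tag{3}$$

Thus $(C_j)$ implies that the aggregated objectives obey the original recursion.

**Theorem 2.1.** *Suppose that B1 holds. Then SB holds if and only if $(C_j)$ holds for $j=2,\dots,N$.*

*Proof.* Fix $j\le N$ and assume $(C_{j+1})$. By (3) with $j+1$ in place of $j$, the functions $V_{j+1:N}L^k$, $k\le j$, satisfy both equations in (1). Hence $K^{k,j}=V_{j+1:N}L^k$. The two sides of (2) are therefore

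$$
\begin{aligned}
V_jH^kK^{k+1,j}&=V_jH^kV_{j+1:N}L^{k+1}=V_{j:N}H^kL^{k+1},\\
H^kV_jK^{k+1,j}&=H^kV_{j:N}L^{k+1},
\end{aligned}
$$

where the first line uses $(C_{j+1})$ once more. So, given $(C_{j+1})$, condition (2) at stage $j$ and condition $(C_j)$ are the same equation. Both implications follow by downward induction from $(C_{N+1})$. ∎

The case $j=k+1$ of $(C_j)$ is property B2 of [4], so Theorem 2.1 contains [4, Thm. 2.3].

To treat the last stage like the others, introduce a dummy symbol $*$ and put $L^{N+1}=B^{N+1}=*$ and $h_N*=L^N$. Under B1 and SB, (3) then holds for all $1\le k<j\le N+1$. Define the backward iteration by

$$B^k=V_kh_kB^{k+1},\qquad k=N,\dots,1.\tag{4}$$

**Corollary.** *Under B1 and SB, each $B^k$ is the cost-to-go function $V_{k:N}L^k$, and*

$$V_{b+1:N}L^1=h_1\cdots h_bB^{b+1},\qquad 1\le b\le N.\tag{5}$$

*Proof.* Taking $j=k+1$ in (3) and applying $V_k$ shows that the functions $V_{k:N}L^k$ satisfy (4). Taking $j=b+1$ and $k=1,\dots,b$ in (3) then gives (5). ∎

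The forward model is the same model with the stages read in reverse order. It has its own state spaces $T_k$, action spaces, policies and generating operators. These give maps $f_k$, depending on $d_k$, in place of $h_k$. Its objectives $R^k\in Q^{T_k}$ are parameterized by $d_{1:k}$, and we put $R^0=F^0=*$ and $f_1*=R^1$.

Let **F1** denote the condition $R^k=f_kR^{k-1}$, and let **SF** denote SB for this reversed model. The forward iteration is

$$F^k=V_kf_kF^{k-1},\qquad k=1,\dots,N.\tag{6}$$

Under F1 and SF, the corollary says that $F^k$ is the cost-to-arrive function $V_k\cdots V_1R^k$, and that

$$V_{a-1}\cdots V_1R^N=f_N\cdots f_aF^{a-1},\qquad 1\le a\le N.\tag{7}$$

## 3. Backward-forward model

### 3.1. General setting and sufficient conditions

Let $J:D_1\times\cdots\times D_N\to Q$, and fix $1\le a\le b\le N$. We seek the marginal

$$M(d)=V_{1:a-1}V_{b+1:N}J,\qquad d=d_{a:b}.$$

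The hypotheses are as follows.

**BF1.** There are a backward model satisfying B1, a forward model satisfying F1, and states $x\in S_1$, $y\in T_N$ such that $J=L^1(x)=R^N(y)$.

**BF2.** These models satisfy SB and SF, respectively.

**BF3.** $V_jV_k=V_kV_j$ on $Q^{D_j\times D_k}$ for $j\ne k$.

The conclusion sought is $M(d)=W(F^{a-1},d,B^{b+1})$ for some function $W$. If only one problem is considered, $F^{a-1}$ and $B^{b+1}$ are constants and the existence of $W$ is automatic. The substance of the theorem, and the object of the proof in [4], is that the other stages influence $M$ only through these two functions. We therefore let those stages vary.

The *data of stage $k$* are $D_k$, $V_k$, $h_k$ and $f_k$, together with the spaces, policies and generating operators from which they are built. We count $x$ with stage $1$ and $y$ with stage $N$. Keep the data of stages $a,\dots,b$ fixed. A *past* $p$ is a choice of data for the stages before $a$, and a *future* $u$ is a choice for the stages after $b$.

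By (6), $F^{a-1}$ is computed from the past alone; call it $F_p$. By (4), $B^{b+1}$ is computed from the future alone; call it $B_u$.

**Theorem 3.1.** *Let $P$ be a set of pasts and $U$ a set of futures such that every pair $(p,u)\in P\times U$ forms a problem satisfying BF1–BF3. Denote its marginal by $M_{p,u}$. Then there is a single function $W$ such that*

$$M_{p,u}(d)=W(F_p,d,B_u)\qquad\text{for all }p\in P,\ u\in U\text{ and all }d.\tag{8}$$

*Proof.* By (5),

$$M_{p,u}(d)=V_{1:a-1}\{(h_1\cdots h_bB_u)(x)\}=:\Phi_p(d,B_u),\tag{9}$$

and the map $\Phi_p$ involves no data from the future. By BF3 we may instead apply the aggregation operators in the opposite order. Then (7) gives

$$M_{p,u}(d)=V_N\cdots V_{b+1}\{(f_N\cdots f_aF_p)(y)\}=:\Psi_u(F_p,d),\tag{10}$$

and the map $\Psi_u$ involves no data from the past. Consequently, if $F_p=F_{p'}$, then

$$\Phi_p(d,B_u)=\Psi_u(F_p,d)=\Phi_{p'}(d,B_u)\qquad\text{for every }u\in U.$$

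Thus $W(F_p,d,B_u):=\Phi_p(d,B_u)$ is well defined and satisfies (8). At all other arguments $W$ may be defined arbitrarily. ∎

Three remarks relate this result to [4].

(i) With $a=b=i$ we obtain the functions $W_i$ of [4, Thm. 4.1]. The statement for a single problem is the case in which $P$ and $U$ are singletons. General $a\le b$ gives the extension to consecutive stages noted after that theorem.

(ii) The proof gives a formula for $W$: use (9) with any past in $P$ that has the prescribed cost-to-arrive function.

(iii) BF3 is used only through the identity $V_{1:a-1}V_{b+1:N}J=V_N\cdots V_{b+1}V_{a-1}\cdots V_1J$, and it may be replaced by that identity.

### 3.2. Applications and examples

*Matrix products.* Let $Q$ be a semiring, whose multiplication need not be commutative. Let each $D_k$ be finite and let $V_k$ be summation over $D_k$. Suppose that

$$J=g_1(d_1)\cdots g_N(d_N),$$

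where $g_k(d_k)$ is an $n_{k-1}\times n_k$ matrix over $Q$ and $n_0=n_N=1$. Take

$$S_k=\{1,\dots,n_{k-1}\},\qquad A_k=S_k\times D_k,\qquad \mu_k(d)(s)=(s,d),\qquad H^kL(s,d)=(g_k(d)L)(s),$$

with $L^N=g_N(d_N)$. Define the forward model in the same way with row vectors.

The generating operators preserve sums, and finite sums can be interchanged, so BF1–BF3 hold. For $1<i<N$, formula (9) becomes

$$W_i(F,d_i,B)=F\,g_i(d_i)\,B.$$

Over the nonnegative reals this is the usual forward-backward formula for marginals. Over $(\mathbb R\cup\{\infty\},\min,+)$, let the only finite entry of $g_k(d)$ be the length of arc $d$. The formula then gives the length of the shortest route through that arc.

In the remaining two examples, $N=3$, $a=b=2$ and $Q=\{0,1\}$. The set $D_2$ is a singleton, $V_2$ is evaluation at its element, and $h_2$ and $f_2$ are identity maps.

*BF3 cannot simply be omitted.* Let $D_1=D_3=\{1,2\}$, $V_1=\min$ and $V_3=\max$. Index two pasts by two functions $p:D_1\times D_3\to Q$, namely the zero function and the Kronecker delta. Take $S_1$ and $T_3$ to be singletons, $S_2=S_3=P\times D_1$ and $T_1=T_2=D_3$. Put

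$$L^3(q,e)=q(e,d_3),\qquad h_1L=L(p,d_1),\qquad R^1=p(d_1,\cdot),\qquad f_3R=R(d_3).$$

Only stage 1 depends on $p$, and both models give $J=p(d_1,d_3)$. Each of $h_1,h_2,f_2,f_3$ is composition with a policy, so the generating operators can be taken to be identities. Hence BF1 and BF2 hold.

Both pasts have $F_p=\min_{d_1}p(d_1,\cdot)\equiv0$, and the future is the same. However, $M=\min_{d_1}\max_{d_3}p(d_1,d_3)$ equals $0$ for one past and $1$ for the other.

*The data of stages $a,\dots,b$ alone do not determine $W$.* Let all decision, state and action spaces be singletons, and let each $V_k$ be evaluation. For $c\in\{0,1\}$, put $L^3=R^1=0$, and let $h_1$ and $f_3$ be the constant map with value $c$.

Both problems satisfy BF1–BF3. They share the middle stage and have $F^1=B^3=0$, yet $M=c$. Here the past of one problem and the future of the other together violate BF1. Thus the requirement in Theorem 3.1 that pasts and futures can be combined cannot simply be omitted either.

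## REFERENCES

[1] L. G. MITTEN, *Composition principles for synthesis of optimal multistage processes*, Oper. Res., 12 (1964), pp. 610–619.

[2] E. V. DENARDO, *Contraction mappings in the theory underlying dynamic programming*, SIAM Rev., 9 (1967), pp. 165–177.

[3] D. P. BERTSEKAS, *Monotone mappings with application in dynamic programming*, SIAM J. Control Optim., 15 (1977), pp. 438–464.

[4] S. VERDÚ AND H. V. POOR, *Abstract dynamic programming models under commutativity conditions*, SIAM J. Control Optim., 25 (1987), pp. 990–1006.

[5] P. P. SHENOY AND G. SHAFER, *Axioms for probability and belief-function propagation*, in Uncertainty in Artificial Intelligence 4, North-Holland, Amsterdam, 1990, pp. 169–198.

[6] S. M. AJI AND R. J. MCELIECE, *The generalized distributive law*, IEEE Trans. Inform. Theory, 46 (2000), pp. 325–343.

[7] A. AZUMA, M. SHIMBO AND Y. MATSUMOTO, *An algebraic formalization of forward and forward-backward algorithms*, arXiv:1702.06941, 2017.

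[8] N. BREDE AND N. BOTTA, *On the correctness of monadic backward induction*, arXiv:2008.02143, 2020.

[9] F. E. ROSAS, D. HYLAND AND D. POLANI, *Generalised Bellman recurrence and three dualities in sequential decision-making*, arXiv:2607.18077, 2026.

[10] R. BIRD AND O. DE MOOR, *Algebra of Programming*, Prentice Hall, London, 1997.
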